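# The Cube-Root Complexity of Feasible Methods for Monotone Generalized Variational Inequalities with a Separable Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone generalized variational inequalities on a compact convex set $C\subset[0,1]^n$. The operator is the sum of a known monotone mapping and an unknown separable one, and it may be evaluated only at points of $C$. The separable components are nondecreasing and Hölder of order $\alpha\in[0,1]$, with known constants whose sum is $V$; for $\alpha=0$ they may jump. We show that $\min\{n^{1/3},(V/\varepsilon)^{1/(3+\alpha)}\}$ evaluations suffice to reach dual gap $\varepsilon$. In the worst case this many are also necessary, even for randomized methods. We further determine the trade-off between evaluations and adaptive rounds. All bounds hold up to powers of $\log(2V/\varepsilon)$, and computations with the known data are not counted.

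## 1. Introduction

Let $C\subset[0,1]^n$ be compact and convex, let $\varphi:C\to\mathbb R$ be lower semicontinuous and convex, and let $F:C\to\mathbb R^n$ be monotone. The generalized variational inequality asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in C.\tag{GVI}$$

A point $x\in C$ is an *$\varepsilon$-solution* if its dual gap

$$g(x):=\sup_{y\in C}\{\langle F(y),x-y\rangle+\varphi(x)-\varphi(y)\}\tag{1.1}$$

is at most $\varepsilon$.

Anh and Kim [1] carried Nesterov's dual extrapolation [2] over to (GVI). They obtained a gap of order $1/k$ after $k$ iterations for Lipschitz operators, and of order $1/\sqrt k$ for bounded ones. Their test problems have the form

$$F(x)=G(x)+D(x),\qquad D(x)=(D_1(x_1),\dots,D_n(x_n)),\tag{1.2}$$

with an explicit monotone $G$ and nondecreasing functions $D_j$. This form is standard in traffic and market equilibria [3], where $D_j$ is a link delay or a marginal cost.

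In [1] the operator is given on $C$ and evaluated only there. We call such methods *feasible*. The restriction is unavoidable when an evaluation is an observation of the system, since delays can be measured only under flows that meet the demand. We ask how many evaluations a feasible method needs when $C,\varphi,G$ are known and the unknown $D_j$ satisfy

$$0\le D_j(t)-D_j(s)\le V_j(t-s)^\alpha,\qquad 0\le s<t\le1.\tag{1.3}$$

The cases $\alpha=1$ and $\alpha=0$ correspond to the two regimes of [1]. Put $V=\sum_jV_j$.

To compare known bounds, take $G=0$ and the norm $(\sum_jV_jx_j^2)^{1/2}$. The estimates of [1] become $O(V/\varepsilon)$ evaluations for $\alpha=1$ and $O((V/\varepsilon)^2)$ for $\alpha=0$. Acceleration gives $O((V/\varepsilon)^{2/(1+3\alpha)})$; see [4], and [5] for variational inequalities. Cutting plane methods [6] depend logarithmically on $1/\varepsilon$, but their bounds are at least linear in $n$.

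Methods for separable programs [7–9] choose the argument of each term separately, which a feasible method cannot do. Even if each single-term call is charged only one feasible evaluation, the nearly linear bound of Dong et al. [9] remains of order $n$. Related work treats the convergence of polyhedral approximation [10] and payoff queries in atomic congestion games [11]. We know of no earlier bound for feasible methods on general convex sets that is sublinear in $n$ and polylogarithmic in $1/\varepsilon$.

We answer the question up to logarithmic factors. For an integer $R\ge1$, define

$$\nu(R):=\sum_{j=1}^n\min\Big\{1,\frac{V_j}{\varepsilon R^\alpha}\Big\}.\tag{1.4}$$

Theorems 3.4 and 4.3 show that, up to powers of $\log(2V/\varepsilon)$ in both $Q$ and $R$, a budget of $Q\ge R$ feasible evaluations in $R$ adaptive rounds suffices for all $C,\varphi,G$ if and only if

$$QR^2\gtrsim\nu(R).$$

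The upper bound is deterministic and does not depend on $C$, $\varphi$ or $G$. The lower bound holds for randomized methods, with $G=0$, $\varphi=0$ and a polytope $C$.

In particular, $n^{1/3}\operatorname{polylog}(2V/\varepsilon)$ feasible evaluations always suffice. Apart from logarithms, the optimal dimension-free gap after $k$ evaluations is $V/k^3$ without any continuity of $D$, and $V/k^4$ in the Lipschitz case.

Three ideas have earlier sources. Balancing an averaging step against a potential that pays for unusually long moves resembles the width reduction of Christiano et al. [12]. Our exploration lemma uses the optimality condition of a design problem, in the manner of Kiefer and Wolfowitz [13]. The lower bound is a reduction from pointer chasing (see [14]).

Section 2 describes the evaluation model and proves two lemmas. Section 3 presents the algorithm and its complexity. Section 4 gives a worst-case example and the matching lower bound.

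## 2. Preliminaries

We write $s^\pm=\max\{\pm s,0\}$ and $\log=\log_2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The standing assumptions are the following.

- $(A_1)$ $C\subset[0,1]^n$ is nonempty, compact and convex.
- $(A_2)$ $\varphi:C\to\mathbb R$ is lower semicontinuous and convex. The mapping $G$ is continuous on $C$, and $\langle G(x)-G(y),x-y\rangle\ge0$ for all $x,y\in C$.
- $(A_3)$ $F$ has the form (1.2), and (1.3) holds with $\alpha\in[0,1]$ and $V_j>0$.
- $(A_4)$ $0<\varepsilon\le V$.

Any bounded set fits in the cube after a shift and a diagonal scaling, which preserve (1.2) and the dual gap.

**Definition 2.1.** A *feasible method* knows $C,\varphi,G,\alpha,V_1,\dots,V_n$ and $\varepsilon$. In each *round* it submits a finite list of points of $C$ and receives the value of $F$, hence of $D$, at each. The list may depend on earlier answers and, for a randomized method, on random choices. Each point counts as one *evaluation*. The method finally outputs a point of $C$.

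By Ky Fan's inequality [15], (GVI) has a solution on a compact convex set whenever its operator is continuous and its convex term is real-valued and lower semicontinuous. This covers all subproblems below.

Put $f(x)=\sum_j\int_0^{x_j}D_j(s)\,ds$ and

$$\Delta(x,y):=\langle G(y),x-y\rangle+\varphi(x)+f(x)-\varphi(y)-f(y).\tag{2.1}$$

Since $D(y)$ is a subgradient of $f$ at $y$, we have $g(x)\le\sup_{y\in C}\Delta(x,y)$.

Fix a *center* $c\in C$. A *side* is a pair $i=(j,\pm)$, so there are $2n$ sides. With $e_j$ the $j$th unit vector, define

$$a_i=\pm e_j,\qquad h_i(x)=\langle a_i,x-c\rangle,\qquad d_i(s)=|D_j(c_j\pm s)-D_j(c_j)|,$$

where $s\ge0$ and $c_j\pm s\in[0,1]$. Let $\psi_i(s)=\int_0^sd_i$ and $\Psi(x)=\sum_i\psi_i(h_i^+(x))$. Then $f(x)=f(c)+\langle D(c),x-c\rangle+\Psi(x)$, so

$$\Delta(x,y)=\langle G(y)+D(c),x-y\rangle+\varphi(x)+\Psi(x)-\varphi(y)-\Psi(y).\tag{2.2}$$

Let $A\subset C$ be a finite set containing $c$, let $0<\eta\le1$, and let $\Lambda\ge1$ be an integer with $2^{-\Lambda}\le\eta$. The *reach* of side $i$ is

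$$\ell_i:=\eta+\max_{z\in A}h_i(z)\ge\eta.\tag{2.3}$$

To *scan* a point $z\in C$ means to evaluate $F$ at the feasible points $c+2^{-k}(z-c)$, $k=0,\dots,\Lambda$.

Once $D(c)$ is known, let $\mathcal D_j$ be the set of functions that satisfy (1.3) and agree with all values of $D_j$ observed so far. The *flat model* $\widetilde D$ is defined by

$$\widetilde D_j(s)=\inf_{u\in\mathcal D_j}u(s)\quad(s\ge c_j),\qquad \widetilde D_j(s)=\sup_{u\in\mathcal D_j}u(s)\quad(s\le c_j).$$

We form $\widetilde d_i$ from $\widetilde D$ as $d_i$ is formed from $D$. We also put $d_i^\circ(s)=d_i((s-\eta)^+)$.

**Lemma 2.2.** *Suppose that every point of $A$ has been scanned. Then $\widetilde D$ satisfies (1.3) and agrees with $D$ at all evaluated points. Moreover,*

$$d_i^\circ(\min\{s/2,\ell_i\})\le\widetilde d_i(s)\le d_i(s).\tag{2.4}$$

*Proof.* Pointwise infima and suprema over $\mathcal D_j$ preserve (1.3) and the observed values. For $s<c_j<t$ we have $0\le\widetilde D_j(t)-\widetilde D_j(s)\le D_j(t)-D_j(s)$, because $D_j\in\mathcal D_j$. This proves the first assertion. The right inequality in (2.4) also follows from $D_j\in\mathcal D_j$.

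Put $b=\ell_i-\eta\le1$. The nondecreasing functions $\widetilde d_i$ and $d_i$ agree at $2^{-k}b$ for $0\le k\le\Lambda$. If $s\ge b$, then $\widetilde d_i(s)\ge d_i(b)=d_i^\circ(\ell_i)$. If $\eta\le s<b$, one of these points lies in $[s/2,s]$, so $\widetilde d_i(s)\ge d_i(s/2)$. If $s<\eta$, the left side of (2.4) is zero. □

A small set $A$ cannot give every side its full reach. Averaging points of $C$ extends many reaches at once, but positive and negative displacements may cancel. The next lemma shows that cancellation is the only obstacle.

**Lemma 2.3.** *Let $\mu_i\ge0$ and $\ell_i\ge\eta$ be given for all sides. Let $0<\delta\le1$ and $2^{-\Lambda}\le\delta\eta/2$. Put*

$$\mu=\sum_i\mu_i,\qquad N(y)=\sum_i\mu_i\frac{h_i^-(y)}{\ell_i}.$$

*There is a set $Z\subset C$ of $O(\Lambda^5/\delta)$ points with the following property. If $\ell_i'\ge\max\{\ell_i,\max_{z\in Z}h_i(z)\}$ for all $i$, then*

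$$\sum_{i:\,h_i(y)>8\ell_i'}\mu_i\frac{h_i(y)}{\ell_i'}\le\delta\,(\mu+N(y)),\quad\forall y\in C.\tag{2.5}$$

*Proof.* Let $m=\lceil80\Lambda^2/\delta\rceil$, and let $v$ range over $\{2^{-1},\dots,2^{-\Lambda}\}$. Fix a set $J$ of sides, with weight $\mu(J)=\sum_{i\in J}\mu_i$. We first handle at least half of this weight.

For a Borel probability measure $\lambda$ on $C$, put $p_{iv}=\lambda\{h_i\ge v\}$ and $\beta_i=\int h_i^-\,d\lambda$. Choose $\lambda$ to maximize

$$\sum_{i\in J}\mu_i\Big(\sum_v\ln(\ell_i+mvp_{iv})-4\Lambda\frac{\beta_i}{\ell_i}\Big).$$

A maximizer exists because $C$ is compact and this functional is weakly upper semicontinuous. Its derivative towards the point mass at any $y\in C$ is nonpositive. Since $mvp_{iv}/(\ell_i+mvp_{iv})\le1$, this gives

$$\sum_{i\in J}\mu_i\sum_{v\le h_i(y)}\frac{mv}{\ell_i+mvp_{iv}}+4\Lambda\sum_{i\in J}\mu_i\frac{\beta_i}{\ell_i}\le\Lambda\mu(J)+4\Lambda N(y).\tag{2.6}$$

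Take $y=c$, where $N(c)=0$. It follows that the sides in $J$ with $\beta_i>\ell_i$ have weight at most $\mu(J)/4$.

Now fix $v$ and a side $i\in J$ with $\beta_i\le\ell_i$. Write $p=p_{iv}$ and $\tau=v\min\{1,mp\}$. We want to secure

$$\ell_i'\ge\tfrac14\,v\min\{1,mp_{iv}\}.\tag{2.7}$$

This is automatic if $\tau\le4\ell_i$. Otherwise, let $r$ be the largest power of two not exceeding $v/\tau$. Then $1\le r\le2^\Lambda$ and $rp\ge1/(2m)$.

Draw $r$ independent points from $\lambda$, and let $z\in C$ be their average. Let $E_k$ be the event that the $k$th point is the only one with $h_i\ge v$, and that the values of $h_i^-$ at the other points sum to at most $v/2$.

If $r=1$, then $\Pr(E_1)=p$. If $r\ge2$, then $\tau=mvp$, so $rp\le1/m\le1/4$. By Markov's inequality, the condition on $h_i^-$ fails with probability at most $2r\beta_i/v\le2\ell_i/\tau\le1/2$. Hence $\Pr(E_k)\ge p/4$ in both cases. The events $E_k$ are disjoint, and each implies $h_i(z)\ge v/(2r)\ge\tau/2$. Therefore

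$$\Pr\{h_i(z)\ge\tau/2\}\ge rp/4\ge1/(8m).$$

For each $r\in\{1,2,4,\dots,2^\Lambda\}$, put $16m\Lambda$ independent averages of $r$ points into $Z$. For a side with $\beta_i\le\ell_i$, the probability that (2.7) is not secured for some $v$ is at most $\Lambda e^{-2\Lambda}\le1/4$. So some outcome secures (2.7) for all $v$ on a set $J'\subset J$ with $\mu(J\setminus J')\le\mu(J)/2$.

Let $i\in J'$ and $h_i(y)>8\ell_i'$. Choose $v$ with $v\le h_i(y)\le2v$. Then $v>4\ell_i'$, so (2.7) forces $mvp_{iv}\le4\ell_i'$. Consequently,

$$\frac{mv}{\ell_i+mvp_{iv}}\ge\frac m{10}\cdot\frac{h_i(y)}{\ell_i'}.$$

By (2.6), the sides of $J'$ contribute at most

$$\frac{40\Lambda}m(\mu+N(y))\le\frac\delta{2\Lambda}(\mu+N(y))$$

to the left side of (2.5).

Start with all sides and apply this construction $\Lambda$ times, each time replacing $J$ by $J\setminus J'$. The sides that remain have weight at most $2^{-\Lambda}\mu$, and contribute at most $2^{-\Lambda}\mu/\eta\le\delta\mu/2$. Summing gives (2.5). The number of points is $O(m\Lambda^3)=O(\Lambda^5/\delta)$. □

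## 3. A Feasible Algorithm

The algorithm works in phases, each of which reduces a bound $\gamma$ on the gap by a constant factor. A phase first explores by means of Lemma 2.3. It then solves a sequence of subproblems built from the flat model and moves the center towards their average.

Two terms are added to each subproblem. A penalty discourages moves longer than $\rho$ times the reach. A truncated barrier keeps the center away from the limits of the explored ranges, which controls the term $N(y)$ in the next phase.

**Algorithm 3.1.**

*Initialization:* Given an integer $R\ge1$, set

$$\rho=8R,\quad S=\Big\lceil\frac{\nu(R)}{R^2}\Big\rceil,\quad\delta=\frac1{2000S},\quad\Lambda=\Big\lceil\log\frac{32V}{\delta\varepsilon}\Big\rceil,\quad T=\rho\Lambda.$$

Evaluate $F$ at some $z^0\in C$. Let $c$ solve (GVI) with operator $G+D(z^0)$. Set $A=\{c\}$ and $\gamma=16V$.

*Iterations:* While $\gamma>\varepsilon$, perform a phase consisting of Steps 1–3. In this phase put $\eta=\gamma/(16V)$ and, for $i=(j,\pm)$,

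$$w_i=\min\{\gamma,V_j\rho^{-\alpha}\},\qquad\mu_i=\delta w_i/\rho^2.$$

Call $i$ *light* if $V_j\rho^{-\alpha}\le\gamma$, and *heavy* otherwise.

*Step 1.* Let $\ell_i^0$ be the reaches (2.3). Add to $A$ the set $Z$ given by Lemma 2.3 for $\mu_i$, $\ell_i^0$ and $\delta$. Scan all points of $A$ in one round. Denote the new reaches by $\ell_i^1$, and define

$$B(x)=16\sum_i\frac{\mu_i}{\ell_i^1+h_i^-(x)}\,a_i.$$

*Step 2.* For $t=1,\dots,T$, do the following. Form $d_i^t,\psi_i^t,\Psi^t$ from the current flat model. Define $W^t=\sum_iW_i^t$, where

$$W_i^t(x)=\kappa_i^t\,(h_i(x)-\rho\ell_i^t)^+,\qquad\kappa_i^t=\begin{cases}w_i,&i\text{ light},\\ 2w_i/(\rho\ell_i^t),&i\text{ heavy}.\end{cases}$$

With $\varphi_t=\varphi+\Psi^t+W^t$, find $x^t\in C$ such that

$$\langle G(x^t)+D(c)+B(x^t),y-x^t\rangle+\varphi_t(y)-\varphi_t(x^t)\ge0,\quad\forall y\in C.\tag{3.1}$$

Add $x^t$ to $A$, scan it in one round, and denote the new reaches by $\ell_i^{t+1}$.

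*Step 3.* Put

$$\hat c=\frac34c+\frac1{4T}\sum_{t=1}^Tx^t.$$

Add $\hat c$ to $A$. Replace $c$ by $\hat c$ and $\gamma$ by $7\gamma/8$.

*Output:* The final center $c$.

All choices follow fixed rules that depend only on the known data and the observed values. Thus the method is deterministic.

We record three facts about a phase. First, $\gamma>\varepsilon$ implies $2^{-\Lambda}\le\delta\eta/2$, so Lemmas 2.2 and 2.3 apply. It also implies

$$\mu=\sum_i\mu_i\le\frac{2\delta\gamma\,\nu(\rho)}{\rho^2}\le\frac\gamma{1000}.\tag{3.2}$$

Second, call $t$ a *long move* for side $i$ if $h_i(x^t)>2\ell_i^t$. A long move at least doubles the reach. Since $\ell_i^1\ge\eta$ and $h_i\le1$, each side has at most $\Lambda$ long moves in a phase.

Third, $\langle a_i,y-x\rangle\le h_i^+(y)-h_i^-(y)+h_i^-(x)$, so

$$\langle B(x),y-x\rangle\le16\sum_i\mu_i\Big(\frac{h_i^+(y)}{\ell_i^1}+1-\frac{h_i^-(y)}{\ell_i^1+h_i^-(x)}\Big).\tag{3.3}$$

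The flat model may greatly underestimate $\Psi$ at an individual point $x^t$. The next lemma shows that averaging repairs this.

**Lemma 3.2.** *Suppose that $h_i(x^t)\le2\rho\ell_i^t$ for all heavy sides $i$ and all $t$. Then*

$$\Psi(\hat c)\le\eta V+\frac1{4T}\sum_{t=1}^T\big(\Psi^t(x^t)+W^t(x^t)\big).\tag{3.4}$$

*Proof.* Fix $i=(j,\pm)$. The function $\psi^\circ(s)=\int_0^sd_i^\circ=\psi_i((s-\eta)^+)$ is convex and nondecreasing. It vanishes at $0$, and $\psi_i\le\psi^\circ+\eta V_j$. Put $s_t=h_i^+(x^t)$ and

$$q_t:=\psi_i^t(s_t)+W_i^t(x^t)=\int_0^{s_t}\big(d_i^t(s)+\kappa_i^t\mathbf 1_{\{s>\rho\ell_i^t\}}\big)\,ds.$$

If $t$ is not a long move, (2.4) bounds the integrand below by $d_i^\circ(s/2)$. Thus $q_t\ge2\psi^\circ(s_t/2)$.

For every $t$, the integrand is at least $d_i^\circ(s/(2\rho))$. For $s\le2\rho\ell_i^t$ this follows from (2.4). Larger $s$ occur only for light sides, where $d_i^\circ(s/(2\rho))\le V_j\rho^{-\alpha}=\kappa_i^t$ by (1.3). Thus $q_t\ge2\rho\,\psi^\circ(s_t/(2\rho))$.

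Now

$$h_i^+(\hat c)\le\frac1{4T}\sum_ts_t=\sum_{t\text{ not long}}\frac1{2T}\cdot\frac{s_t}2+\sum_{t\text{ long}}\frac\rho{2T}\cdot\frac{s_t}{2\rho}.$$

The coefficients sum to at most $1/2+\rho\Lambda/(2T)=1$. Convexity gives $\psi^\circ(h_i^+(\hat c))\le\frac1{4T}\sum_tq_t$. Sum over the sides. At most one side of each coordinate has $h_i^+(\hat c)>0$, so the errors $\eta V_j$ total at most $\eta V$. □

**Lemma 3.3.** *After the initialization and after every phase,*

$$\Delta(c,y)+N(y)\le\gamma\quad\forall y\in C,\qquad\text{where }N(y)=\sum_i\mu_i\frac{h_i^-(y)}{\ell_i^0}.\tag{3.5}$$

*Here $\mu_i,h_i,\ell_i^0$ are computed from the current $c,A,\gamma$.*

*Proof.* We use induction on the number of phases, simultaneously for all $D$ satisfying (1.3).

Initially, the choice of $c$ and the monotonicity of $G$ give $\Delta(c,y)\le\langle D(c)-D(z^0),c-y\rangle\le V$. Also $\eta=1$, so $N(y)\le\mu\le\gamma/1000$. As $\gamma=16V$, (3.5) holds.

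Assume (3.5) at the start of a phase.

(i) *The hypothesis of Lemma 3.2 holds.* By Lemma 2.2, the flat model used at time $t$ is an admissible nonlinearity that reproduces every answer received so far. Run on that model, the algorithm would begin the present phase with the same $c,A,\gamma$. The induction hypothesis therefore applies to the model. Taking $y=x^t$ in it and using (2.2), we get

$$\langle G(x^t)+D(c),c-x^t\rangle+\varphi(c)-\varphi(x^t)-\Psi^t(x^t)\le\gamma.$$

Put $y=c$ in (3.1) and (3.3). This yields $W^t(x^t)\le\gamma+16\mu\le2\gamma$. A heavy side has $\kappa_i^t=2\gamma/(\rho\ell_i^t)$, and hence $h_i(x^t)\le2\rho\ell_i^t$.

(ii) *The gap at the new center.* Fix $y\in C$, and let $O_t=\{i:h_i(x^t)\ge\rho\ell_i^t\}$. For $i\notin O_t$, the function $W_i^t$ vanishes near $x^t$. Apply (3.1) at $x^t+\sigma(y-x^t)$ for small $\sigma>0$, use convexity of the other terms, and divide by $\sigma$. Since $G$ is monotone and $\Psi^t\le\Psi$, we obtain

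$$\langle G(y)+D(c),x^t-y\rangle+\varphi_t(x^t)-\varphi(y)-\Psi(y)\le\sum_{i\in O_t}W_i^t(y)+\langle B(x^t),y-x^t\rangle.$$

Together with (2.2), (3.4), $\Psi(c)=0$ and the convexity of $\varphi$, this gives

$$\Delta(\hat c,y)\le\frac34\Delta(c,y)+\frac\gamma{16}+\frac1{4T}\sum_t\Big(\sum_{i\in O_t}W_i^t(y)+\langle B(x^t),y-x^t\rangle\Big).\tag{3.6}$$

(iii) *The added terms.* Put $r_i=h_i^+(y)/\ell_i^1$ and $P=\sum_{i:r_i>8}\mu_ir_i$. By Lemma 2.3,

$$P\le\delta(\mu+N(y)).\tag{3.7}$$

We have $W_i^t(y)=0$ unless $r_i>\rho\ge8$. When $r_i>\rho$, we have $W_i^t(y)\le2w_ir_i/\rho$. For heavy sides this follows from $\ell_i^t\ge\ell_i^1$, and for light sides from $h_i\le1$. Each $t$ with $i\in O_t$ is a long move for $i$. Hence

$$\frac1T\sum_t\sum_{i\in O_t}W_i^t(y)\le\frac{2\Lambda}{T\rho}\sum_{i:r_i>8}w_ir_i=\frac{2P}\delta.\tag{3.8}$$

Next put

$$\bar h_i=\frac1T\sum_th_i^-(x^t),\qquad U=\sum_i\mu_i\frac{h_i^-(y)}{\ell_i^1+\bar h_i}.$$

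By (3.3), Jensen's inequality and $\sum_i\mu_ir_i\le P+8\mu$,

$$\frac1T\sum_t\langle B(x^t),y-x^t\rangle\le16(P+9\mu-U).\tag{3.9}$$

(iv) *The new value of $N$.* Mark the quantities after Step 3 by a hat. Let $b_i=\max_{z\in A}h_i(z)$ for the final set $A$, with $h_i$ still based at the old center. Then $h_i(\hat c)\le(b_i-\bar h_i)/4$, so

$$\hat\ell_i^0=\tfrac78\eta+b_i-h_i(\hat c)\ge\tfrac78\eta+\tfrac34b_i+\tfrac14\bar h_i\ge\tfrac14(\ell_i^1+\bar h_i).$$

Moreover,

$$\hat h_i^-(y)=(h_i(\hat c)-h_i(y))^+\le b_i/4+h_i^-(y)\le\hat\ell_i^0+h_i^-(y).$$

Since $\hat\mu_i\le\mu_i$, it follows that

$$\hat N(y)\le\mu+4U.\tag{3.10}$$

Add (3.6) and (3.10), and insert (3.5), (3.8) and (3.9). The terms in $U$ cancel, leaving

$$\Delta(\hat c,y)+\hat N(y)\le\frac34(\gamma-N(y))+\frac\gamma{16}+\Big(\frac1{2\delta}+4\Big)P+37\mu.$$

By (3.7), the term containing $P$ is at most $\frac34(\mu+N(y))$. By (3.2), the right side is therefore at most $\frac{13}{16}\gamma+38\mu\le\frac78\gamma$. □

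**Theorem 3.4.** *Under $(A_1)$–$(A_4)$, for every integer $R\ge1$, Algorithm 3.1 is a deterministic feasible method that returns an $\varepsilon$-solution of* (GVI). *It uses*

$$O\Big(R\log^2\frac{2V}\varepsilon\Big)\ \text{rounds}\qquad\text{and}\qquad O\Big(\Big(R+\frac{\nu(R)}{R^2}\Big)\log^8\frac{2V}\varepsilon\Big)\ \text{evaluations}.$$

*If $G=0$, the output also minimizes $f+\varphi$ over $C$ to within $\varepsilon$.*

*Proof.* Every evaluated point is a convex combination of points of $C$. At termination, Lemma 3.3 gives $g(c)\le\sup_y\Delta(c,y)\le\varepsilon$. When $G=0$, this supremum is the objective error.

Since $\nu(R)\le V/\varepsilon$, we have $\Lambda=O(\log(2V/\varepsilon))$. There are $O(\Lambda)$ phases, each with $T+1=O(R\Lambda)$ rounds. A phase adds $O(S\Lambda^5+R\Lambda)$ points to $A$, so $|A|=O(S\Lambda^6+R\Lambda^2)$ throughout. Each phase scans every point of $A$ at most once. The total number of evaluations is thus $O(S\Lambda^8+R\Lambda^4)$. □

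## 4. A Worst-Case Example and Lower Bounds

The example is a congestion game with unit demand, in which $G=0$ and $\varphi=0$. Fix integers $R,Q\ge1$ and put $H=8R$. Let $b$ be the least positive integer with $2^b\ge144QHb$, and set

$$K=2^b,\qquad\theta=\frac1{16Hb},\qquad n_0=2HKb.$$

Then $b=O(\log(2QR))$ and $K\le288QHb$, so $n_0=O(QR^2b^2)$.

A *state* is an element of $\Sigma=\{0,1\}^b$. The $n_0$ *resources* are the tuples $(t,s,k,\xi)$ with $1\le t\le H$, $s\in\Sigma$, $1\le k\le b$ and $\xi\in\{0,1\}$. We call $t$ the *layer*.

A *route* is a sequence of states $s_1=0,s_2,\dots,s_{H+1}$. It uses the $Hb$ resources $(t,s_t,k,(s_{t+1})_k)$. Under a probability distribution on routes, the *load* $x_e$ of a resource $e$ is the probability that $e$ is used.

Suppose that

$$\sum_j\min\{1,V_j\theta^\alpha/\varepsilon\}\ge10n_0.\tag{4.1}$$

Collect terms of this sum greedily into groups with totals in $[9,10)$. This produces disjoint sets of coordinates $J_e$, one for each resource, such that

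$$\sum_{j\in J_e}V_j\theta^\alpha\ge9\varepsilon.\tag{4.2}$$

Let $C$ be the polytope of vectors obtained from distributions on routes by setting $x_j=x_e$ for $j\in J_e$, and $x_j=0$ for all other $j$.

The unknown data are permutations $\pi_1,\dots,\pi_H$ of $\Sigma$. The *hidden route* is given by $s_1^*=0$ and $s_{t+1}^*=\pi_t(s_t^*)$. A resource $(t,s,k,\xi)$ is *slow* if $\xi\ne(\pi_t(s))_k$. Define

$$\chi(u)=\min\{1,(u-\theta)^+/\theta\}.$$

Put $D_j=V_j\theta^\alpha\chi$ if $j\in J_e$ for a slow resource $e$, and $D_j=0$ otherwise. These functions are Lipschitz. They satisfy (1.3), because $|\chi(u)-\chi(u')|\le\min\{1,|u-u'|/\theta\}$.

**Lemma 4.1.** *If $x\in C$ and $g(x)\le\varepsilon$, then every distribution on routes that represents $x$ gives the hidden route probability greater than $1/2$.*

*Proof.* Let $x^*$ be the load vector of the hidden route, which uses no slow resource. Let $E$ be the set of the $Hb$ slow resources of the form $(t,s_t^*,k,\xi)$. Take $y=(x+x^*)/2$ in (1.1). By (4.2),

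$$\varepsilon\ge\langle D(y),x-y\rangle\ge9\varepsilon\sum_{e\in E}\chi(x_e/2)\frac{x_e}2\ge\frac{9\varepsilon}2\sum_{e\in E}(x_e-4\theta).$$

Thus $\sum_{e\in E}x_e\le2/9+1/4<1/2$. Every other route uses a resource of $E$ at its first departure from the hidden route. □

**Lemma 4.2.** *Let $\pi_1,\dots,\pi_H$ be independent uniform permutations. Suppose a procedure asks for values $\pi_t(s)$ in at most $R$ rounds, and asks for at most $K/9$ values in each layer in total. Then it outputs the hidden route with probability less than $1/2$.*

*Proof.* By fixing its random choices, we may assume that the procedure is deterministic. Conditional on its history, the permutations are independent, and each is uniform among those that agree with the revealed values.

Consider the start of a round at which some value $\pi_t(s_t^*)$ is unrevealed, and let $t_0$ be the first such layer. The history determines $t_0$ and $s_{t_0}^*$. We claim that

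$$\Pr\{s_t^*=s\mid\text{history}\}\le\frac9{8K}\qquad\text{for all }t>t_0,\ s\in\Sigma.\tag{4.3}$$

Starting from state $s$ in layer $t$, follow revealed preimages backwards. If this reaches layer $t_0$, it arrives at a state whose image is revealed, hence not at $s_{t_0}^*$. Since the maps are bijections, $s\ne s_t^*$.

Otherwise it stops at a state $s'$ in a layer $t'>t_0$, and $s'$ has no revealed preimage. Then $s_t^*=s$ holds exactly when $\pi_{t'-1}^{-1}(s')=s_{t'-1}^*$. This preimage is uniform on at least $8K/9$ states. It is independent of $s_{t'-1}^*$, which depends only on earlier permutations. This proves (4.3).

A round reveals at most one value on the hidden route in its layer $t_0$, so these values number at most $R=H/8$ in total. At most $HK/9$ values are requested altogether. By (4.3), the expected number of all other revealed values on the hidden route is at most $H/8$. By Markov's inequality, all $H$ values are revealed with probability at most $1/4$.

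If one of them remains unrevealed, the output is correct with conditional probability at most $9/(8K)<1/4$. □

**Theorem 4.3.** *There is an absolute constant $K_0$ with the following property. Let $\alpha\in[0,1]$, $V_1,\dots,V_n>0$, $\varepsilon>0$ and integers $R,Q\ge1$ satisfy*

$$\nu(R)\ge K_0\,QR^2\log^3(2QR).$$

*Then there is a polytope $C\subset[0,1]^n$ such that the following holds with $G=0$ and $\varphi=0$. For every randomized feasible method with at most $R$ rounds and $Q$ evaluations, there is a Lipschitz $D$ satisfying (1.3) on which the method returns an $\varepsilon$-solution with probability less than $1/2$.*

*Proof.* Since $\theta=1/(128Rb)$, the left side of (4.1) is at least $\nu(R)/(128b)$. So (4.1) holds for a large enough $K_0$. Use the example above with independent uniform permutations.

For $x\in C$, the quantity $x_{(t,s,1,0)}+x_{(t,s,1,1)}$ is the probability of visiting state $s$ in layer $t$. Call $(t,s)$ *active* if this probability exceeds $\theta$. Each layer has at most $1/\theta$ active states. All resources of an inactive state have load at most $\theta$, so their components of $D(x)$ vanish for every choice of permutations.

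Thus $D(x)$ is determined by the values $\pi_t(s)$ at the active pairs. The method can be simulated in $R$ rounds by asking for at most $Q/\theta\le K/9$ values in each layer.

Represent its output as a distribution on routes by a fixed rule, and select a most probable route. By Lemma 4.1, this is the hidden route whenever the output is an $\varepsilon$-solution. By Lemma 4.2, the success probability averaged over the permutations is less than $1/2$. It is therefore less than $1/2$ for some choice of them. □

**Corollary 4.4.** *Fix $\alpha,V_1,\dots,V_n$ and $0<\varepsilon\le V$. Let $k_*$ be the least positive integer $k$ with $k^3\ge\nu(k)$. Let $Q_*$ be the least $Q\ge1$ such that, for all $C,\varphi,G$ satisfying $(A_1)$–$(A_2)$, some feasible method with $Q$ evaluations finds an $\varepsilon$-solution with probability at least $1/2$ for every $D$ satisfying (1.3). Then*

$$Q_*=\Omega\Big(\frac{k_*}{\log(2k_*)}\Big)\qquad\text{and}\qquad Q_*=O\Big(k_*\log^8\frac{2V}\varepsilon\Big).$$

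*Moreover, $k_*\le\lceil\min\{n^{1/3},(V/\varepsilon)^{1/(3+\alpha)}\}\rceil$, with equality when all $V_j$ are equal.*

*Proof.* The upper bound is Theorem 3.4 with $R=k_*$.

A method with $Q_*$ evaluations has at most $Q_*$ rounds. By Theorem 4.3, $\nu(Q_*)\le k^3$ for some integer $k\ge Q_*$ with $k=O(Q_*\log(2Q_*))$. Since $\nu$ is nonincreasing, $k_*\le k$, which gives the lower bound.

Finally, $\nu(k)\le\min\{n,V/(\varepsilon k^\alpha)\}$, with equality when all $V_j$ are equal. □

**Remark 4.5.** The lower bound depends on feasibility. If $D$ may be evaluated on the whole cube, put $(0,\dots,0)$ and $(1,\dots,1)$ into $A$ and take $Z=\emptyset$. Then $P=0$ in the proof of Lemma 3.3, and the choice $R=1$ requires only polylogarithmically many evaluations.

**Remark 4.6.** We have not optimized the logarithmic factors. The set $Z$ is obtained by an existence argument, and we make no claim about the arithmetic cost of finding it or of solving (3.1).
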